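# Limits of exact algorithms for the distributional worst case on the canonical simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case expectation over a $\phi$-divergence ball or a norm ball in the simplex with $n$ scenarios. We consider exact real-number algorithms which use arithmetic, comparisons, exponentials, logarithms and roots of polynomials, and we ask what degree these polynomials must have. Suppose that $\phi$ has a piecewise analytic conjugate and is not affine on $[1,\infty)$. We prove that a closed form exists for all $n$ if and only if $\phi$ is piecewise linear-quadratic. A degree independent of $n$ suffices if and only if the conjugate is piecewise polynomial; otherwise the degree grows at least linearly. Among the $l_r$ norms, only $r=1,2,\infty$ have a closed form for all $n$. For $n\ge4$, the least degree is exactly $2n-2$ for the Hellinger distance and $n2^{n-2}$ for the $\chi^2$-distance. For the Kullback-Leibler divergence and the Burg entropy, no degree suffices even for two scenarios.

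## 1 Introduction

The worst expected cost over a ball of distributions is needed in distributionally robust optimization [4], robust Markov decision processes [9] and stochastic dual dynamic programming [13]. For costs $c\in\mathbb R^n$, a nominal distribution $q$ and a radius $\varepsilon$, it equals

$$
V=\max\Big\{c^\top p\ \Big|\ p\ge0,\ \sum_{i=1}^np_i=1,\ \operatorname{dist}(p,q)\le\varepsilon\Big\}. \tag{1}
$$

For five $\phi$-divergences and the Euclidean norm, Adam and Mácha [1] reduced (1) to a scalar equation, which they solved by bisection or Newton's method. Their Table 2 records which problems they solve exactly and which only iteratively. This raises the question of where the iteration can be removed.

In several cases it can. Exact algorithms are known for the variation distance and the modified $\chi^2$-distance [9], with explicit formulas in [6], for the $l_2$ norm [13] and for the $l_\infty$ norm [1]. For the Kullback-Leibler divergence and the Burg entropy, the recent algorithms of [8] still use bisection, and their authors remark that exact solutions should not be expected. We know of no proof of this, and of no description of the distances which admit an exact algorithm.

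In this paper, we give such a description for all $l_r$ norms, and for all $\phi$ which have a piecewise analytic conjugate and are not affine on $[1,\infty)$. We allow an algorithm to find roots of polynomials and measure the degree which it needs. For $n\ge4$, we determine this degree for each of the four remaining divergences of [1].

The use of Galois groups to rule out exact optimization algorithms goes back at least to Bajaj [3]; algebraic degrees of convex programs were studied for example in [12]. Since our problems and algorithms are transcendental, we use the monodromy method of Arnold and Khovanskii [11]. We also use the uniform position theorem [2] and the branch structure of the Lambert function [5], which underlies the related result [10]. The main new step concerns a general $\phi$. By continuing the weights $q_i$ to negative values, we make $N$ solutions of the optimality conditions collide using only $2N+7$ scenarios.

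Section 2 fixes the model, Section 3 states the results and Section 4 discusses their meaning for computation. The Appendix contains the proofs.

## 2 Exact algorithms for distributionally robust optimization

An input consists of $c\in\mathbb R^n$, $\varepsilon>0$ and $q>0$ with $\sum q_i=1$. We consider (1) with one of the constraints

$$
\sum_{i=1}^nq_i\phi\Big(\frac{p_i}{q_i}\Big)\le\varepsilon, \tag{DRO1}
$$

$$
\|p-q\|_r\le\varepsilon. \tag{DRO2}
$$

### 2.1 Model of computation

**Definition 2.1.** An *exact algorithm of degree $d$* for $n$ scenarios is a computation tree over the reals which halts on every input and returns $V$. It may use real constants, the four arithmetic operations, comparisons, $\exp$, $\log$ and root steps. A root step takes the coefficients of a nonzero polynomial of degree at most $d$ and returns its $j$-th smallest real root.

We write $D_n$ for the least such $d\ge1$, and $D_n=\infty$ if there is none. If $D_n=1$, we say that there is a *closed form*.

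The tree may depend on $n$ and on the distance, and its running time is unrestricted. Radicals are available through $\exp$ and $\log$. Since $V=c^\top p$, lower bounds on $D_n$ also apply to computing an optimal $p$.

### 2.2 Notation and assumptions

Throughout, $\phi$ is convex and lower semicontinuous on $[0,\infty)$, finite on $(0,\infty)$, and $\phi(1)=0$. Its conjugate is
$$
\psi(s)=\sup_{t\ge0}\,(st-\phi(t)).
$$

**Assumption 2.2.**

- (A1) Finitely many points cut the interior of the domain of $\psi$ into open intervals, called *pieces*, on which $\psi$ is real analytic.
- (A2) The function $\phi$ is not affine on $[1,\infty)$.

If $\psi$ is a polynomial on every piece, $m$ denotes the largest degree of these polynomials. Otherwise $m=\infty$. The symmetric and alternating groups are $\mathfrak S_N$ and $\mathfrak A_N$.

## 3 Degrees of exact algorithms

### 3.1 The worst case with $\phi$-divergences

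We begin with the general classification for (DRO1).

**Theorem 3.1.** *Let (A1) hold.*

1. *If $m\le2$, then $D_n=1$ for all $n$. Arithmetic, comparisons and one square root suffice.*
2. *If (A2) holds and $3\le m<\infty$, then $D_n=m(m-1)$ for all $n\ge m+3$.*
3. *If (A2) holds and $m=\infty$, then $D_n\ge(n-8)/2$ for all $n\ge17$.*

Conjugation preserves convex piecewise linear-quadratic functions [14, Theorem 11.14]. This gives the following consequence.

**Corollary 3.2.** *Under Assumption 2.2, problem (DRO1) has a closed form for all $n$ if and only if $\phi$ is piecewise linear-quadratic.*

For example, the Cressie-Read divergence of order $\alpha\notin\{0,1\}$ has a conjugate with exponent $\alpha/(\alpha-1)$. It therefore has a closed form for all $n$ only when $\alpha=2$.

Assumption (A2) cannot be dropped. The function $\phi(t)=\max(1-t,0)^{3/2}$ has $m=3$, but its dual problem fixes one multiplier in terms of the other, and a cube root suffices.

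For the divergences of [1], we obtain sharp results, collected in Table 1. The second one shows that the linear growth in Theorem 3.1 cannot be improved in general.

**Theorem 3.3 (Kullback-Leibler divergence and Burg entropy).** *For both divergences, $D_n=\infty$ for all $n\ge2$.*

**Theorem 3.4 (Hellinger distance).** *For all $n\ge4$, we have $D_n=2n-2$.*

**Theorem 3.5 ($\chi^2$-distance).** *For all $n\ge4$, we have $D_n=n2^{n-2}$.*

**Table 1.** The least degree of an exact algorithm. Closed forms for the first two rows were already known.

| Name | $\phi(t)$ | $\psi(s)$ | $D_n$ | Range |
|---|---|---|---|---|
| Variation distance | $\lvert t-1\rvert$ | piecewise linear | $1$ | all $n$ |
| Modified $\chi^2$-distance | $(t-1)^2$ | piecewise quadratic | $1$ | all $n$ |
| Hellinger distance | $(\sqrt t-1)^2$ | $s/(1-s)$ | $2n-2$ | $n\ge4$ |
| $\chi^2$-distance | $(t-1)^2/t$ | $2-2\sqrt{1-s}$ | $n2^{n-2}$ | $n\ge4$ |
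| Burg entropy | $-\log t$ | $-1-\log(-s)$ | $\infty$ | $n\ge2$ |
| Kullback-Leibler divergence | $t\log t$ | $e^{s-1}$ | $\infty$ | $n\ge2$ |

### 3.2 The worst case with norms

For $r=1$ and $r=\infty$, problem (DRO2) is a linear program and $D_n=1$. The other norms are governed by the dual exponent.

**Theorem 3.6 ($l_r$ norms).** *Let $1<r<\infty$ and $\rho=r/(r-1)$.*

1. *If $r=2$, then $D_n=1$ for all $n$.*
2. *If $\rho\ge3$ is an integer, then $D_n=\rho(\rho-1)$ for all $n\ge\rho+1$.*
3. *If $\rho$ is not an integer, then $D_n\ge n-1$ for all $n\ge6$.*

*The lower bounds hold even when $q$ is uniform.*

Thus the three norms treated in [1] are the only $l_r$ norms with a closed form for all $n$.

## 4 Numerical considerations

For the Kullback-Leibler divergence and the Burg entropy, the root search of [1] cannot be replaced by an exact algorithm in the sense of Definition 2.1. For the Hellinger and $\chi^2$-distances with $n\ge4$, it can be replaced by solving one polynomial equation. Clearing denominators and radicals in the equations of [1] already gives the least possible degree. If a root step is charged by its degree, every exact algorithm for the $\chi^2$-distance takes exponential time in the worst case.

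The lower bounds remain valid if we add further entire functions, such as $\sin$ or $\operatorname{erf}$, to the model, because the proofs use only that $\exp$ is entire. They concern exact computation and do not limit methods which work to a given tolerance. The general upper bounds are existence statements, and we make no claim about their running time.

## Appendix A. Monodromy

A holomorphic germ at a point of $\mathbb C^k$ is *$d$-elementary* if it is the last member of a finite sequence of holomorphic germs of the following kind. Each member is a constant or a coordinate, or it is obtained from earlier members by an arithmetic operation, by $\exp$, by a branch of $\log$, or as a root of a monic polynomial of degree at most $d$.

**Lemma A.1.** *If an algorithm of degree $d$ computes a function on a non-empty open subset of $\mathbb R^k$, then at some point of this set the function is analytic and has a $d$-elementary germ.*

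*Proof.* Suppose that on a connected open set the algorithm has so far followed one path, and that all computed values are analytic with $d$-elementary germs. After we delete a relatively closed nowhere dense subset, the same holds for the next step on each component.

For a comparison, we delete the zeros of the tested function, unless it vanishes identically. For a root step, we delete the zeros of the highest coefficient which does not vanish identically, and the points where the number of distinct complex roots is not maximal. Elsewhere the real roots are analytic and keep their order.

By Baire's theorem, some input is never deleted. The algorithm halts on it, and hence follows one finite path on a neighborhood of it. ∎

Let $\pi:X\to\mathbb C^k$ be a local biholomorphism. An *$N$-shuffle* consists of $N$ distinct points of one fiber and finitely many loops in $\mathbb C^k$ with two properties. Each loop lifts to a path starting from each of these points, and the lifts permute the points. The resulting permutations generate a group containing $\mathfrak A_N$.

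For a holomorphic function $f$ on $X$, we write $f_x$ for the germ of $f\circ\pi^{-1}$ defined by $x\in X$. The next lemma is a variant of Khovanskii's obstruction [11]. We prove it because $\pi$ need not be a covering.

**Lemma A.2.** *Let $X$ be connected, $N\ge5$ and $d<N$. If there is an $N$-shuffle on whose points the germs $f_x$ are not all equal, then no germ $f_x$, $x\in X$, is $d$-elementary.*

*Proof.* We first describe a construction. Let $M$ be a connected complex manifold with a local biholomorphism to $\mathbb C^k$, and let $g$ be a $d$-elementary germ at the image of a point of $M$. We continue the members of its defining sequence one by one, replacing the current manifold when necessary.

- Sums, differences, products and exponentials need no change.
- For a quotient, we delete the zeros of the denominator.
- For a logarithm, we delete the zeros of its argument and pass to the connected Galois covering on which a branch is single-valued. Its group is abelian.
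- For a root, we delete the proper analytic subset where the number of distinct roots is not maximal. We then pass to the connected Galois covering on which all roots are single-valued. Its group embeds in $\mathfrak S_d$.

If the base point is deleted, we move it slightly. The result is a connected manifold $M'\to M$ with dense image and a holomorphic function $g'$ on $M'$. This function continues $g$, and all its germs are $d$-elementary.

Suppose now that some $f_x$ is $d$-elementary, and apply the construction to $M=X$. By the identity theorem, $g'$ is the pullback of $f$. Hence $f_x$ is $d$-elementary for all $x$ in a dense subset of $X$.

The $N$-element subsets of the fibers of $\pi$ form a manifold with a local biholomorphism to $\mathbb C^k$. Let $U$ be its component containing the points of the shuffle. Then
$$
\tilde U=\{(\Xi,x)\mid \Xi\in U,\ x\in\Xi\}\to U
$$
is an $N$-sheeted covering whose monodromy group contains $\mathfrak A_N$. The map $\tilde U\to X$ is open, so $f_x$ is $d$-elementary for some $(\Xi,x)\in\tilde U$. Apply the construction to this germ with $M=U$, and follow the monodromy group of the pullback of $\tilde U$.

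Deleting a proper analytic subset does not change this group, since it induces a surjection of fundamental groups. Passing to one of the Galois coverings replaces the group by a normal subgroup whose quotient is abelian or has order at most $d!<N!/2$. Such a subgroup still contains $\mathfrak A_N$.

The pullback of $\tilde U$ to $M'$ is therefore connected. On it, $f$ and $g'$ agree on an open set, and hence everywhere. Thus $f$ is constant on each $\Xi$ from an open subset of $U$. Since $\tilde U$ is connected, $f$ equals its average over $\Xi$ on all of $\tilde U$. All germs of the shuffle are then equal, a contradiction. ∎

For a holomorphic system $H(x,y)=0$ with parameters $y$, we speak of shuffles on the manifold of its nondegenerate solutions, projected to $y$. Shuffles are *stable*. If $H_\tau\to H$ uniformly near the compact set traced by the solutions, then for small $\tau$ the implicit function theorem gives a shuffle of $H_\tau$ with the same loops, the same permutations and nearby points.

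**Lemma A.3.** *The following equations have $N$-shuffles whose group is $\mathfrak S_N$.*

*(a) $\alpha x^{N-1}+\alpha'x^N=y$, where $\alpha\alpha'\ne0$ and $N\ge3$.*

*(b) $xe^x=y$, for every $N\ge2$.*

*(c) $R+uT=y$ on a smooth irreducible affine curve, with parameters $(u,y)$, where $(T,R)$ maps the curve birationally onto its image in $\mathbb C^2$. Here $N$ is the number of poles of $R+uT$ for generic $u$, counted with multiplicity. The loops may avoid any given proper algebraic subset, and $T$ takes $N$ distinct values on the shuffle.*

*(d) $A_b=1$, $(m-1)A=y$ in the unknowns $(a,b)$, with parameters $(u,y)$, where $m\ge3$, $N=m(m-1)$ and*
$$
A=\tfrac1mb^m+a^{m-1}b+ua^m.
$$
*The coordinate $a$ takes $N$ distinct values on the shuffle.*

*Proof.* (a) The monodromy group is transitive. The two critical values contribute an $(N-1)$-cycle and a transposition. A doubly transitive group with a transposition is $\mathfrak S_N$.

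(b) The map $xe^x$ is a covering over $\mathbb C\setminus\{0,-1/e\}$. A large circle shifts its sheets, labeled by $\mathbb Z$, by one. A loop around $-1/e$ transposes two sheets [5], say $j$ and $j+h$. Conjugating by powers of the shift gives the transpositions of $j+ih$ and $j+(i+1)h$ for $0\le i\le N-2$.

(c) The uniform position theorem [2, Chapter III, §1] states that the monodromy of the generic line section of an irreducible complex plane curve of degree $N$ is $\mathfrak S_N$. We apply it to the image of $(T,R)$. Distinct points of a line $R+uT=y$ have distinct $T$.

(d) The equation $A_b=1$ defines the smooth irreducible curve $a^{m-1}+b^{m-1}=1$. On it, $A=R+uT$ with $T=a^m$ and
$$
mR=b\big(1+(m-1)a^{m-1}\big),\qquad (mR)^{m-1}=(1-a^{m-1})\big(1+(m-1)a^{m-1}\big)^{m-1}.
$$
In the last polynomial, $a^{m-1}$ has coefficient $m(m-2)\ne0$. Hence no non-trivial $m$-th root of unity, acting on $a$, preserves this polynomial. It follows that $\mathbb C(T,R)$ contains $a$, and then also $b$. For generic $u$, the function $R+uT$ has a pole of order $m$ at each of the $m-1$ points at infinity. Part (c) applies. ∎

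## Appendix B. Proofs

### B.1 Optimality conditions

Both problems have a constraint $\sum_i\delta_i(p_i)\le\eta$ with convex functions $\delta_i$ on $[0,\infty)$. For (DRO1), we take $\eta=\varepsilon$, and the conjugates are $\delta_i^*=q_i\psi$. For (DRO2), we take $\delta_i(p)=|p-q_i|^r/r$ and $\eta=\varepsilon^r/r$, so that

$$
\delta_i^*(s)=\begin{cases}q_is+|s|^\rho/\rho&\text{if }s\ge-q_i^{r-1},\\-q_i^r/r&\text{otherwise.}\end{cases} \tag{2}
$$

Put $s_i=ac_i+b$ and
$$
F(a,b)=\sum_{i=1}^n\delta_i^*(s_i)-b.
$$
Fenchel's inequality gives $a\,c^\top p\le\eta+F(a,b)$ for every feasible $p$. Suppose that $a>0$, that each $\delta_i^*$ is differentiable at $s_i$, and that

$$
F_b=0,\qquad aF_a-F=\eta. \tag{3}
$$

Then $p_i=(\delta_i^*)'(s_i)$ is feasible and gives equality. Hence it is optimal and $V=F_a$.

We also consider complex solutions of (3). At a solution, the Jacobian of (3) in $(a,b)$ equals $-a\det\nabla^2F$. Along nondegenerate solutions, the function $f=F_a=(\eta+F)/a$ satisfies $\partial f/\partial\eta=1/a$. Thus solutions with different $a$ give different germs of $f$.

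If $F_{bb}\ne0$, the first equation defines a curve $b=B(a)$. With $G(a)=F(a,B(a))$, system (3) becomes

$$
E(a):=aG'(a)-G(a)=\eta,\qquad\text{where}\quad E'=aG''. \tag{4}
$$

Each lower bound has three steps. We choose a connected manifold $X$ of nondegenerate solutions, projected to the inputs. We check that $f$ gives $V$ near a real point of $X$. We then find an $N$-shuffle, $N\ge5$, whose germs are not all equal. Lemmas A.1 and A.2 yield $D_n\ge N$.

For (DRO1), we also have $D_n\le D_{n+1}$. Indeed, by Jensen's inequality, splitting a scenario into two with the same cost preserves $V$.

### B.2 Upper bounds in Theorems 3.1 and 3.6

Let all $\delta_i^*$ be piecewise polynomial of degree at most $m$, where $m\ge2$. For (DRO2) with integer $\rho=m$, this holds by (2), once we have computed $\eta$, $q_i^{r-1}$ and $q_i^r$.

Slater's condition holds at $p=q$. By Lagrange duality, either $V=\max_ic_i$, or $V$ is the attained minimum of $(\eta+F)/a$ over $a>0$ and $b\in\mathbb R$.

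The lines on which some $s_i$ is an endpoint of a piece divide this half-plane into faces. On each face where it is finite, $F$ is a polynomial of degree at most $m$. Take the face containing a minimizer. Then $V$ is a critical value of the corresponding rational function on the complex affine hull of this face.

We count these critical values.

- For a two-dimensional face, the critical set is given by (3), whose equations have degrees at most $m-1$ and $m$. By Bézout's inequality [7], it has at most $m(m-1)$ irreducible components. The function is constant on each of them.
- For an edge, parametrized by $a$, there are at most $m$ critical values.
- For a vertex, there is one value.

By quantifier elimination over $\mathbb C$, arithmetic and zero tests produce the square-free polynomial whose roots are these values. Its degree is at most $m(m-1)$.

It remains to decide whether $V=\max_ic_i$, which face contains a minimizer, and which real root equals $V$. These are semialgebraic conditions on the data. By the Tarski-Seidenberg theorem, finitely many arithmetic operations and comparisons decide them. One root step then gives $V$, and for $m=2$ it reduces to a square root. ∎

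### B.3 Lower bounds in Theorem 3.1

Since $\phi$ has a subgradient at every $t>0$, we have $\psi'(s)\to0$ as $s\to-\infty$. By (A2), there is also a point of some piece at which $\psi'>1$.

Assign a piece to each scenario, and extend $\psi$ from this piece to a holomorphic function $\psi_i$ on a domain $\Omega_i$. For a polynomial piece, take $\Omega_i=\mathbb C$. We always assign scenario 1 to the leftmost piece, scenario 2 to a piece where $\psi'>1$ somewhere, and scenarios 3 and 4 to a piece where $\psi''\not\equiv0$.

Let $X$ consist of the nondegenerate complex solutions $(q,c,\varepsilon,a,b)$ of (3) for
$$
F=\sum_iq_i\psi_i(s_i)-b,
$$
such that $\sum q_i=1$, $s_i\in\Omega_i$, and the numbers $\psi_i'(s_i)$ are not all equal. The last condition is automatic if $\psi_1'(s_1)\neq1$.

This manifold contains a suitable real point. Choose real $s_i$ in their pieces with $\psi'(s_1)<1<\psi'(s_2)$, $s_3\ne s_4$ and $\psi''(s_3),\psi''(s_4)>0$. There are positive weights with $\sum q_i=\sum q_i\psi'(s_i)=1$. Take $a=1$, $b=0$ and $c_i=s_i$. Then $\nabla^2F$ is positive definite. Moreover, $\varepsilon=\sum q_i\phi(\psi'(s_i))>0$ by Jensen's inequality, as $\phi$ is strictly convex near $\psi'(s_3)$. Near this point, $f$ gives $V$.

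The manifold $X$ is connected. Indeed, $(s,a,b)$ ranges over $\prod\Omega_i\times\mathbb C^*\times\mathbb C$ without a proper analytic subset, and it determines $c$. Over each such point, $q$ ranges over an affine space of codimension two, and (3) determines $\varepsilon$. Deleting the degenerate solutions removes another proper analytic subset.

It remains to find the shuffles.

**Case 1: $3\le m<\infty$.** Let $n=m+3$. On the leftmost piece, $\psi$ is a polynomial with $\psi'\to0$, so it is constant. Assign scenarios $3,\dots,n$ to a piece of degree $m$, with leading coefficient $\ell$, and fix distinct costs for them.

The $m+1$ forms $(ac_i+b)^m$ span all binary forms of degree $m$. Hence the form from Lemma A.3(d) can be written as $A=\sum_{i\ge3}w_i(ac_i+b)^m$, with $w_i$ affine in $u$. Put
$$
q_i=\tau^{m-1}w_i/\ell\quad(i\ge3),\qquad q_2=0,\qquad q_1=1-\sum_{i\ge3}q_i,\qquad \varepsilon=y/\tau.
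$$
As $\tau\to0$, we have $\tau F(a/\tau,b/\tau)\to A-b$ locally uniformly. By Euler's identity, system (3) for $A-b$ is the system of Lemma A.3(d). Stability gives an $m(m-1)$-shuffle in $X$ with distinct values of $a$. This proves part 2.

**Case 2: $m=\infty$.** We regard all functions of $s$ as functions on the union $\Sigma$ of the pieces. For $\beta\in\mathbb R$, define
$$
\begin{aligned}
W_k&=\operatorname{span}\big(\{1\}\cup\{s^j\psi^{(l)}\mid 0\le j\le l\le k\}\big),\\
e_k&=(s-\beta)^k\psi^{(k)},\\
K&=\operatorname{span}\{\psi'-1,\ (s-\beta)\psi'',\ (s-\beta)^2\psi''\}.
\end{aligned}
$$

**Lemma B.1.** *There is $\beta\in\mathbb R$ such that $1\notin K$, $\psi''\notin K$, and $e_k\notin W_{k-1}$ for all $k\ge3$.*

*Proof.* Suppose first that there is no polynomial $P$ of degree at most two with $\psi'-1=P\psi''$ on $\Sigma$. Then $\psi'-1,\psi'',s\psi'',s^2\psi''$ are linearly independent, so $\psi''\notin K$ for every $\beta$. There is at most one representation $1=\alpha(\psi'-1)+Q\psi''$ with $\deg Q\le2$, and it has $Q\ne0$. Since $1\in K$ requires $Q(\beta)=0$, this excludes at most two values of $\beta$.

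The class of $e_k$ modulo $W_{k-1}$ is a polynomial in $\beta$. If it vanishes identically, then $W_k=W_{k-1}$. This finite-dimensional space is then invariant under $\partial=d/ds$ and $s\partial$. The relation $[\partial,s\partial]=\partial$ makes $\partial$ nilpotent on it. Thus $\psi$ is piecewise polynomial, contrary to $m=\infty$. Altogether, only countably many $\beta$ are excluded.

Suppose now that $\psi'-1=P\psi''$ on $\Sigma$ with $\deg P\le2$. Near $-\infty$, we have $P<0$ and $(\log(1-\psi'))'=1/P$. As $\psi'\to0$, the function $1/P$ is integrable there, so $P$ is quadratic. At a point where $\psi'>1$, we have $P>0$. Hence $P$ has real roots $\beta<\beta'$, and we use this $\beta$. Integration shows that, near $-\infty$,
$$
\psi'(s)=1-\Big(\frac{\beta-s}{\beta'-s}\Big)^\gamma\qquad\text{for some }\gamma>0.
$$
Any linear relation between our functions persists when we continue this formula through the upper half-plane.

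At $\beta'$, the function $e_k$ has exact order $|s-\beta'|^{1-\gamma-k}$, whereas all members of $W_{k-1}$ are $O(|s-\beta'|^{2-\gamma-k})$. Thus $e_k\notin W_{k-1}$. Since $P(\beta)=0$, the space $K$ is spanned by $(s-\beta)\psi''$ and $(s-\beta)^2\psi''$. It does not contain $\psi''$. Its members tend to zero at $\beta$, so it does not contain $1$ either. ∎

Fix this $\beta$ and $N\ge5$. A finitely supported signed measure $\nu$ on $\Sigma$ with total mass one describes scenarios: an atom $s$ has weight $\nu(\{s\})$ and cost $s-\beta$. Writing $\nu(h)=\int h\,d\nu$, we have
$$
F(a,b)=\nu\big(\psi(a(s-\beta)+b)\big)-b.
$$
The $k$-jet of $F$ at $(1,\beta)$ depends only on the restriction of $\nu$ to $W_k$. Point evaluations span the dual of every finite-dimensional space of functions, so we may prescribe this restriction freely.

*Step 1: making $N$ solutions collide.* By Lemma B.1, we can choose $\nu$ on $W_2$ with $\nu(1)=1$, $\nu|_K=0$ and $\nu(\psi'')\ne0$. At $(1,\beta)$, this gives $F_b=F_{ab}=F_{aa}=0$ and $F_{bb}\ne0$. In the notation of (4), we have $B(1)=\beta$, $B'(1)=0$ and $G''(1)=0$.

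Let $k\ge3$, and let $\hat B$ be the Taylor polynomial of $B$ at $1$ of degree $k-2$. It depends only on $\nu|_{W_{k-1}}$. Since $F_b$ vanishes along $B$,
$$
G(a)=F(a,\hat B(a))+O((a-1)^{2k-2}),\qquad 2k-2>k.
$$
As $\hat B'(1)=0$, the $k$-th Taylor coefficient of $\psi(a(s-\beta)+\hat B(a))$ lies in $e_k/k!+W_{k-1}$. Therefore
$$
G^{(k)}(1)=\nu(e_k)+\text{a quantity determined by }\nu|_{W_{k-1}}.
$$
Since $e_k\notin W_{k-1}$, we can extend $\nu$ successively to $W_3,\dots,W_{N+1}$ so that
$$
G(a)=L(a)+(a-1)^{N+1}+O((a-1)^{N+2})
$$
with $L$ affine. We now fix $\nu$ and its curve $B$.

*Step 2: separating them.* Choose a finitely supported signed measure $\nu'$ which vanishes on $W_{N-1}$ and has $\nu'(e_N)=1$. Let $F^\tau$ correspond to $\nu+\tau\nu'$. The $j$-th Taylor coefficient of $\psi'(a(s-\beta)+B(a))$ lies in $W_{j+1}$. Together with the preceding description of the coefficients for $\psi$, this gives, uniformly for small $\tau$,

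$$
\begin{aligned}
F^\tau(a,B(a))&=L(a)+\frac{\tau}{N!}(a-1)^N+(1+O(\tau))(a-1)^{N+1}+O((a-1)^{N+2}),\\
F^\tau_b(a,B(a))&=O((a-1)^{N-1}),\\
F^\tau_{bb}(1,\beta)&=\nu(\psi'')\ne0.
\end{aligned} \tag{5}
$$

*Step 3: reducing the number of scenarios.* Relations (5) and the total mass depend only on the values of $\nu$ and $\nu'$ on the following $2N+3$ functions:

- the functions $1$ and $\psi''$;
- the first $N+2$ Taylor coefficients of $\psi(a(s-\beta)+B(a))$ at $a=1$;
- the first $N-1$ Taylor coefficients of $\psi'(a(s-\beta)+B(a))$ at $a=1$.

Choose at most $2N+3$ points of $\Sigma$ whose evaluations form a basis of the dual of their span. Replace $\nu$ and $\nu'$ by measures on these points with the same values on this span. Then (5) is preserved. Add the four scenarios required for $X$, with weight zero and costs $s_i-\beta$. We now have at most $2N+7$ scenarios.

By (5), the curve $F^\tau_b=0$ differs from $B$ by $O((a-1)^{N-1})$. Its function $G^\tau$ therefore differs from $F^\tau(a,B(a))$ by $O((a-1)^{2N-2})$, where $2N-2\ge N+2$. Using $(E^\tau)'=a(G^\tau)''$, we obtain
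$$
\tau^{-N}\big(E^\tau(1+\tau x)-E^\tau(1)\big)\longrightarrow\frac{x^{N-1}}{(N-1)!}+(N+1)x^N
$$
locally uniformly as $\tau\to0$. Lemma A.3(a) and stability give an $N$-shuffle in $X$, with loops in $\varepsilon$ and distinct values of $a$. Thus $D_{2N+7}\ge N$. Taking $N=\lfloor(n-7)/2\rfloor$ proves part 3. ∎

### B.4 The four divergences

*Proof of Theorem 3.3.* It suffices to take $n=2$ and $c=(1,0)$, so that $V=p_1$. Fix any $N\ge5$.

For the Burg entropy, take $q_1=1/N$. The constraint is active, and $x=1-V$ satisfies
$$
x^{N-1}-x^N=y,\qquad y=q_1q_2^{N-1}e^{-N\varepsilon}.
$$
An algorithm for $V$ thus computes a local inverse of this polynomial. We take for $X$ the plane without the critical points, and $f=x$. Lemma A.3(a) gives $D_2\ge N$.

For the Kullback-Leibler divergence, take $q_1=\tau$ and write $V=\tau e^x$. For small $x>0$, the active constraint reads
$$
\frac\varepsilon\tau=xe^x+\frac{1-\tau e^x}{\tau}\log\frac{1-\tau e^x}{1-\tau}.
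$$
As $\tau\to0$, the right-hand side converges locally uniformly on $\mathbb C$ to $(x-1)e^x+1$. Lemma A.3(b) gives an $N$-shuffle of this limit, whose paths lie in a disc centered at zero. For small $\tau>0$, the right-hand side is holomorphic on this disc and has a nearby shuffle. We take for $X$ the disc without the critical points, and $f=x=\log(V/\tau)$. Again $D_2\ge N$.

Since $N$ was arbitrary, $D_2=\infty$ in both cases. ∎

*Proof of Theorem 3.4.* Write $1-s_i=a(\lambda-c_i)$ and
$$
g(\lambda)=\Big(\sum_i\frac{q_i}{\lambda-c_i}\Big)^{-1}.
$$
As in [1], the conditions (3) give $p_i\propto q_i/(\lambda-c_i)^2$ with $\lambda>\max_ic_i$. For $\varepsilon<2$, they reduce to

$$
g'(\lambda)=y:=(1-\varepsilon/2)^{-2},\qquad V=\lambda-g(\lambda)/y. \tag{6}
$$

Let $Q$ be the total weight of the scenarios with maximal cost. If $\varepsilon\ge2-2\sqrt Q$, then $V=\max_ic_i$. Otherwise (6) has a solution, because $g'$ tends to $1/Q$ at $\max_ic_i$ and to $1$ at infinity. Clearing denominators gives an equation of degree $2n-2$. Hence $D_n\le2n-2$.

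For the lower bound, fix real numbers $\theta_1<\dots<\theta_{n-1}$ and $w_2,\dots,w_{n-1}>0$. For $w_1>0$, consider
$$
g(\lambda)=\lambda-\sum_{j=1}^{n-1}\frac{w_j}{\lambda-\theta_j}.
$$
This function has $n$ simple real zeros $c_i$. It has the required form with $q_i=1/g'(c_i)>0$, and these weights sum to one. The data $(q,c)$ are computed from $w_1$ by root steps of degree $n$. An algorithm of degree less than $2n-2$ would therefore compute $V$ from $(w_1,y)$ with degree less than $2n-2$.

Let $X$ be the connected set of all complex $(w_1,\lambda)$ with $\lambda\notin\{\theta_j\}$ and $g''(\lambda)\ne0$, mapped to $(w_1,g'(\lambda))$. Equation (6) reads $R+w_1T=y$ with
$$
T=(\lambda-\theta_1)^{-2},\qquad R=1+\sum_{j\ge2}w_j(\lambda-\theta_j)^{-2}.
$$
All poles of $R$ lie to the right of $\theta_1$, so $R$ is not invariant under $\lambda\mapsto2\theta_1-\lambda$. Thus $\mathbb C(T,R)=\mathbb C(\lambda)$, and Lemma A.3(c) gives a $(2n-2)$-shuffle. The germs of $f=\lambda-g/y$ are distinct because $\lambda=f+y\,\partial f/\partial y$. This contradicts Lemmas A.1 and A.2. ∎

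*Proof of Theorem 3.5.* Put
$$
x_i=\sqrt{\lambda-c_i},\qquad S=\sum_iq_ix_i,\qquad T=\sum_iq_i/x_i,\qquad M=n2^{n-2}.
$$
For $\lambda>\max_ic_i$, the conditions (3) give $p_i=q_i/(x_iT)$ and reduce to
$$
ST=y:=1+\varepsilon,\qquad V=\lambda-S/T.
$$
Unless $c$ is constant, a solution exists, because $ST$ tends to infinity at $\max_ic_i$ and to $1$ at infinity.

Multiply $ST-y$ over the $2^{n-1}$ sign patterns of the $x_i$ modulo a common sign. Multiply the result by $\prod_i(\lambda-c_i)^{2^{n-2}}$. This gives a polynomial in $\lambda$ whose coefficients are polynomials in the input. It has degree $M$, since each factor $ST-y$ tends to $(\sum\pm q_i)^2-y\ne0$ at infinity. Testing its real roots shows $D_n\le M$.

For the lower bound, let $X$ consist of the triples $(q,\pm x,\lambda)$ with $\sum q_i=1$, $x\in(\mathbb C^*)^n$, $T\ne0$ and $d(ST)/d\lambda\ne0$. The derivative is taken with $c_i=\lambda-x_i^2$ fixed. This manifold is connected, and we map it to $(q,c,ST)$. Differentiation shows that $f=\lambda-S/T$ satisfies $\partial f/\partial y=T^{-2}$.

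For distinct $c_i$, the curve $Y_n=\{x_i^2=\lambda-c_i,\ i\le n\}$ is smooth. It is irreducible because no non-empty product of distinct factors $\lambda-c_i$ is a square. For generic $q$, the function $ST$ has simple poles at the $n2^{n-1}$ points where some $x_i=0$, and it is bounded at infinity. Hence, over a dense Zariski open set, $X$ is a connected covering with $M$ sheets. We show that its monodromy group contains $\mathfrak A_M$.

Fix distinct $c_1,\dots,c_{n-1}$ and generic weights $q_1',\dots,q_{n-1}'$ with sum one. Let $S'$ and $T'$ be the corresponding functions on $Y_{n-1}$. For $u\ne0$, put
$$
q=((1-\tau)q',\tau),\qquad c_n=-\frac{u^2}{\tau^2},\qquad x_n=\frac u\tau\sqrt{1+\frac{\tau^2\lambda}{u^2}}.
$$
As $\tau\to0$, the equation $ST=y$ converges to $S'T'+uT'=y$.

The function $T'$ has $N=(n-1)2^{n-2}$ poles, all simple. The values of $S'$ at these poles are $\sum_{i\ne j}\pm q_i'\sqrt{c_j-c_i}$. They are distinct linear forms in $q'$, and hence distinct numbers. The map $(S',T')$ is thus unramified at each pole and takes its value there only once, so it is birational onto its image. The same follows for $(T',S'T')$.

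Lemma A.3(c) and stability give loops which permute $N$ of the $M$ sheets as $\mathfrak S_N$, and $T^2$ is not constant on these sheets. We perturb the loops slightly so that they lie in the set over which $X$ is a covering.

In the group which they generate, the elements fixing the other $M-N$ sheets form a normal subgroup of index at most $(M-N)!<N!/2$. This subgroup therefore contains the alternating group on the $N$ sheets. Since $N>M/2$, any two conjugates of this alternating group have intersecting supports. By transitivity, these supports cover all sheets. Alternating groups on intersecting sets of size at least three generate the alternating group on their union. We obtain an $M$-shuffle, and $D_n\ge M$. ∎

### B.5 Lower bounds in Theorem 3.6

Let $q$ be uniform, $2\le k<n$ and $\omega=(n-k)/n$. Choose distinct positive $s_1,\dots,s_k$ with $\sum_{i\le k}s_i^{\rho-1}=\omega$. Take $a=1$, $b=0$ and $c_i=s_i$ for $i\le k$, and fix $c_i<-q_i^{r-1}$ for $i>k$.

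By (2), near this point $F$ differs by a constant and by $a\sum_{i\le k}q_ic_i$ from
$$
\tilde F(a,b)=\frac1\rho\sum_{i=1}^k(ac_i+b)^\rho-\omega b.
$$
The first term only shifts $\eta$, and the second only adds $\sum_{i\le k}q_ic_i$ to $V$. We may therefore work with (3) for $\tilde F$, with inputs $c_1,\dots,c_k$ and $\eta$. The chosen real point is nondegenerate.

**Case 1: $\rho=m\ge3$ is an integer.** Take $k=m$. Then $\tilde F=A-\omega b$, where $A$ is a form of degree $m$ in which $b^m$ has coefficient one. Its other coefficients are nonzero multiples of the first $m$ power sums of the $c_i$. They are local coordinates, from which root steps of degree $m<m(m-1)$ recover the $c_i$. We may thus use them as the inputs.

Let $X$ consist of all nondegenerate solutions for all such complex forms $A$. It is connected, since for $a\ne0$ the equation $A_b=\omega$ determines the coefficient of $a^{m-1}b$. Among these forms is $m$ times the form of Lemma A.3(d). Rescaling $(a,b)$ and $\eta$ by constants gives the system of that lemma. Hence $D_n\ge m(m-1)$.

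**Case 2: $\rho$ is not an integer.** Take $k=n-1\ge5$. Let $X$ consist of the nondegenerate solutions for which $(s_i^{\rho-1})_{i\le k}$ lies in a small ball around $(\omega/k,\dots,\omega/k)$, with all $s_i$ near $b_0=(\omega/k)^{1/(\rho-1)}$. The condition $\tilde F_b=0$ cuts this ball by a hyperplane, while $(a,b)\in\mathbb C^*\times\mathbb C$ is free. Thus $X$ is connected, and we may choose the above real point in it.

Let $c_1,\dots,c_k$ be the roots of $z^k-\tau z-1$. Their power sums of orders $1,\dots,k-2$ vanish, and the next two are $(k-1)\tau$ and $k$. By the binomial series, $\tilde F_b(a,b_0)=O(a^{k-1})$ and $\tilde F_{bb}(0,b_0)\ne0$. Hence
$$
G(a)=\tilde F(a,b_0)+O(a^{2k-2})=G(0)+\alpha\tau a^{k-1}+\alpha'a^k+O(a^{k+1}).
$$
The constants $\alpha$ and $\alpha'$ are nonzero multiples of $\binom\rho{k-1}$ and $\binom\rho k$, which do not vanish. By (4),
$$
\tau^{-k}\big(E(\tau x)-E(0)\big)\longrightarrow(k-2)\alpha x^{k-1}+(k-1)\alpha'x^k
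$$
locally uniformly as $\tau\to0$. Lemma A.3(a) and stability give a $k$-shuffle in $X$ with distinct values of $a$. Therefore $D_n\ge n-1$. ∎
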